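# Gaussian Sensing over Orthogonal Channels: When to Code, and with What Block Length at Low SNR?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $K$ nodes that observe a memoryless Gaussian source in independent Gaussian noise and report to a fusion center over orthogonal Gaussian channels, with one channel use per sample and individual average power constraints. Dong gave conditions under which one particular coded scheme has a smaller mean-squared error than uncoded forwarding. We compare uncoded forwarding with *all* codes of a given block length. First, for every $K\ge2$ and all positive finite signal-to-noise ratios (SNRs), a code of block length one is strictly better than uncoded forwarding with its best estimator, and hence better than each of Dong's schemes. Second, we fix $K\ge 2$ and the observation SNRs, and take the channel SNRs proportional to $\varepsilon\to0$. Codes of unlimited length then reduce the distortion by $(G+o(1))\varepsilon^2$ for an explicit $G>0$. We prove that the block length needed to obtain any fixed fraction $\alpha\in(0,1)$ of this gain is $\Theta(\varepsilon^{-2}\log(1/\varepsilon))$. The converse rests on a rigidity theorem: in the same regime, a much shorter code that performs as well as uncoded forwarding has nearly linear encoders.

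## I. Introduction

In distributed sensing, several nodes observe one phenomenon and a fusion center estimates it from their transmissions. A node can amplify and forward each observation, or it can collect a block of observations and encode them. Coding costs delay, so a designer needs to know both whether it helps and how long the block must be.

Dong [1] studied the first question for Gaussian sensing with orthogonal multiple access. For identical nodes with observation SNR $\gamma_{\rm ob}$ and channel SNR $\gamma_{\rm ch}$, Theorem 3 of [1] shows that a coded scheme beats an uncoded scheme when

$$\gamma_{\rm ob}\big((K-2)\gamma_{\rm ch}-1\big)<(\gamma_{\rm ch}+1)(2\gamma_{\rm ch}+1).\tag{1}$$

Theorems 4 and 5 of [1] treat heterogeneous nodes and hybrids of the two schemes. The coded scheme uses point-to-point codes of unlimited length, and every scheme uses a linear estimator whose weights sum to one.

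In this paper we keep the sensing system, allow arbitrary encoders and estimators, and make the block length a parameter.

### A. Main Contributions

1) *Whether to code.* For all positive finite SNRs and every block length, uncoded forwarding is optimal if and only if $K=1$ (Theorem 1). No condition like (1) is needed.

2) *How long to code.* For fixed $K\ge2$, fixed observation SNRs and channel SNRs proportional to $\varepsilon\to0$, the critical block length has order $\varepsilon^{-2}\log(1/\varepsilon)$ (Theorem 2). Every much shorter code obtains a vanishing fraction of the optimal coding gain, and suitable much longer codes obtain asymptotically all of it.

3) *Structure of short codes.* In the same regime, every code much shorter than the critical length that matches uncoded forwarding spends a vanishing fraction of its energy on nonlinear signals (Theorem 3).

### B. Related Works

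For unlimited block length, separation is optimal over orthogonal channels, and Xiao and Luo showed for two nodes that uncoded forwarding is strictly worse [2]. The optimal distortion is then given by the Gaussian CEO region of Oohama [3] and of Prabhakaran, Tse and Ramchandran [4]. Rajesh and Sharma found that, for correlated Gaussian sources, forwarding is close to optimal over orthogonal channels [5]. These results do not determine the length at which the gain appears.

For zero delay, Yüksel and Tatikonda showed by counterexample that linear sensing with several sensors is not optimal in general [6]. Numerically optimized nonlinear maps appear in [7]. Theorem 1 proves suboptimality at every parameter value, including arbitrarily low SNR.

Kostina and Verdú observed that uncoded transmission can beat the known coded schemes at finite block length [8]. Kochman, Ordentlich and Polyanskiy proved a finite-length converse under expected distortion for a binary point-to-point problem [9]. To our knowledge, matching bounds on the length needed for a coding gain in the present network were not known.

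We borrow several ideas. Reserving a large signal for a rare event is familiar from flash signaling [10]. Testing one code on two nearby channels is used in [9]. Our source-side martingale is the Föllmer drift, which was used for stability estimates in [11]. Ehrhard's inequality [12] was applied to lower deviations of convex functions in [13]. Our long code combines largest-coordinate quantization [14], index modulation [15], and successive decoding with side information [16].

### C. Organization

Section II gives the model. Section III decides whether to code, Section IV determines the critical block length, and Section V concludes. The longer proofs are in the Appendix.

*Notation.* Logarithms are natural, $\mu$ is the standard Gaussian measure, and $\mathsf{KL}$ is relative entropy. The Euclidean norm is $|\cdot|$. For matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product, and $\|M\|_4^4=\|M^{\rm T}M\|^2$.

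## II. System Model

### A. Source Model and Channel Model

We normalize the source, the observations and the channel noises to unit variance. Node $k$ has SNRs $\gamma_{{\rm ob}k},\gamma_{{\rm ch}k}\in(0,\infty)$. Put

$$\rho_k=\frac{\gamma_{{\rm ob}k}}{1+\gamma_{{\rm ob}k}},\qquad P_k=\gamma_{{\rm ch}k}.$$

In a block of length $n$, node $k$ observes $V_k$ and sends $X_k$, and the fusion center receives $Y_k$, where

$$V_k=\sqrt{\rho_k}\,\theta+\sqrt{1-\rho_k}\,\zeta_k,\qquad Y_k=X_k+Z_k .$$

The vectors $\theta,\zeta_k,Z_k$ are independent and standard Gaussian in $\mathbb R^n$.

### B. Coding Model

A code consists of measurable maps $f_k:\mathbb R^n\to\mathbb R^n$ such that $X_k=f_k(V_k)$ satisfies $\mathbb E|X_k|^2\le nP_k$. Uncoded forwarding is the code $X_k=\sqrt{P_k}V_k$.

### C. Estimation Model

The estimate $\hat\theta$ is any function of $Y=(Y_1,\dots,Y_K)$, and its distortion is $D=\frac1n\mathbb E|\theta-\hat\theta|^2$. Let $D_n$ be the infimum of $D$ at block length $n$, and let $D_\infty=\inf_nD_n$. Uncoded forwarding with the conditional-mean estimator has distortion

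$$D_{\rm AF}=\frac1{1+\sum_ka_k},\qquad a_k=\frac{\rho_kP_k}{1+(1-\rho_k)P_k}.\tag{2}$$

Repeating a code shows that $D_{mn}\le D_n\le D_1\le D_{\rm AF}$.

## III. To Code or Not to Code

### A. The Coded, Uncoded and Hybrid Schemes

We first show that $D_{\rm AF}$ is a benchmark for all the schemes of [1].

**Proposition 1.** *The distortions $D_{\rm Coded}$, $D_{\rm Uncoded}$ and $D_{\rm Hybrid}$ of [1] are all at least $D_{\rm AF}$.*

*Proof.* A coded node is described in [1] by a Gaussian test channel with quantization distortion $1/(1+P_k)$. In forward form, its output is

$$\frac{\sqrt{P_k}}{1+P_k}\big(\sqrt{P_k}V_k+Z_k\big),$$

with independent standard Gaussian $Z_k$. This is a multiple of the output of an uncoded node. Each of the three distortions is therefore the error of some estimator applied to the uncoded outputs. ∎

Thus (1) compares two estimators on the same statistical experiment.

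### B. Arbitrary Codes Versus Uncoded Forwarding

**Theorem 1.** *Let all SNRs be positive and finite. If $K=1$, then $D_n=D_{\rm AF}$ for every $n$. If $K\ge2$, then for every $n$,*

$$D_n\le D_1<D_{\rm AF}\le\min\{D_{\rm Coded},D_{\rm Uncoded},D_{\rm Hybrid}\}.$$

*The strict inequality can be obtained by changing the encoder of any one node.*

*Proof.* See Appendix A. ∎

**Remark 1.** The modified node announces a rare large observation with a special signal, and the other nodes help the fusion center to recognize it. The gain of this construction can be extremely small. We therefore ask next when a substantial part of $D_{\rm AF}-D_\infty$ becomes available.

## IV. How Long to Code

In this section $K\ge2$, $\rho_k\in(0,1)$ and $p_k>0$ are fixed, and $P_k=\varepsilon p_k$ with $\varepsilon$ sufficiently small. The constants $c,C>0$ and those in $O(\cdot)$ depend only on the fixed parameters. Terms $o(1)$ tend to zero with $\varepsilon$, uniformly in $n$. Define

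$$G=\sum_{j<k}p_jp_k\,\rho_j\rho_k\max\{\rho_j,\rho_k\},\qquad \kappa=\frac{n\varepsilon^2}{\log(1/\varepsilon)},\qquad \bar\kappa=\frac{\max\{n\varepsilon^2,1\}}{\log(1/\varepsilon)} .$$

### A. The Critical Block Length

**Theorem 2.** *In this low-SNR regime, uniformly in $n\ge1$,*

$$G-C\kappa^{-1/2}-o(1)\ \le\ \frac{D_{\rm AF}-D_n}{\varepsilon^2}\ \le\ \min\{G,\,C\kappa^{1/4}\}+o(1).$$

*Proof.* Combine Propositions 2, 3 and 4 below. ∎

**Corollary 1.** *In the same regime, $D_{\rm AF}-D_\infty=(G+o(1))\varepsilon^2$, and*

$$\frac{D_{\rm AF}-D_n}{D_{\rm AF}-D_\infty}\to\begin{cases}0&\text{if }\kappa\to0,\\ 1&\text{if }\kappa\to\infty.\end{cases}$$

*For each fixed $\alpha\in(0,1)$, the least $n$ at which this ratio reaches $\alpha$ is $\Theta(\varepsilon^{-2}\log(1/\varepsilon))$.*

*Proof.* Take the supremum over $n$ in Theorem 2 to get the first claim, and then divide. ∎

For identical nodes, the full gain is asymptotic to $\binom K2\rho^3\gamma_{\rm ch}^2$. Condition (1) favors coding at every sufficiently low channel SNR. Corollary 1 shows that a fixed fraction of the gain nevertheless requires a block length of order $\gamma_{\rm ch}^{-2}\log(1/\gamma_{\rm ch})$.

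### B. Short Codes

**Theorem 3.** *In the low-SNR regime, every code with $D\le D_{\rm AF}$ satisfies*

$$\mathbb E|X_k-A_kV_k|^2\le C\sqrt{\bar\kappa}\;nP_k\quad\text{for all }k,\qquad\text{where }A_k=\mathbb E[X_kV_k^{\rm T}].$$

*Proof.* We show that the optimal estimate is nearly affine in the channel noise, with a slope that may depend on the observations. The fusion center can recover this slope with polynomially small relative error. The received signal is too close to pure noise for that to happen unless the slope is nearly constant. The details are in Appendix B. ∎

Nearly linear encoders cannot remove the redundancy between the nodes without paying for it, which gives the converse.

**Proposition 2.** *In the low-SNR regime, $D_{\rm AF}-D_n\le C\bar\kappa^{1/4}\varepsilon^2$.*

*Proof.* See Appendix C. ∎

### C. Long Codes

A long code can put the redundancy to use. Each node forwards most of its samples after multiplying them by a sign pattern, and the choice of pattern describes the remaining samples. The fusion center finds the pattern by correlating with the nodes already decoded.

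**Proposition 3.** *In the low-SNR regime, $D_{\rm AF}-D_n\ge(G-C\kappa^{-1/2}-o(1))\varepsilon^2$.*

*Proof.* See Appendix D. ∎

Expanding the known infinite-length limit shows that the constant $G$ cannot be improved.

**Proposition 4.** *In the low-SNR regime, $D_{\rm AF}-D_\infty\le G\varepsilon^2+O(\varepsilon^3)$.*

*Proof.* See Appendix E. ∎

## V. Conclusion

In Gaussian sensing over two or more orthogonal channels, uncoded forwarding is suboptimal even at zero delay. For a fixed network at low channel SNR, however, a fixed fraction of the coding gain requires, and is attained at, a block length of order $\varepsilon^{-2}\log(1/\varepsilon)$. We have not determined the exact gain at a fixed value of $\kappa$, or the critical length when $K$ grows as $\varepsilon\to0$.

## Appendix

### A. Proof of Theorem 1

For $K=1$, the vector $\theta-\sqrt{\rho_1}V_1$ is independent of $(V_1,Y_1)$. The rate-distortion bound for $V_1$ gives $D\ge1-\rho_1+\rho_1/(1+P_1)=D_{\rm AF}$.

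Let $K\ge2$ and $n=1$, and let nodes $2,\dots,K$ be uncoded. Write $V=V_1$ and $P=P_1$. Gaussian regression gives

$$\theta=\beta V+\ell(Y_2,\dots,Y_K)+\zeta,$$

where $\beta>0$, $\ell$ is linear, and $\zeta$ is independent of $(V,Z_1,Y_2,\dots,Y_K)$. For estimating $V$, the outputs $Y_2,\dots,Y_K$ reduce to $S=\sqrt tV+Z'$, where $t>0$ and $Z'$ is an independent standard Gaussian variable. It suffices to estimate $V$ from $(S,Y_1)$ with error below $d=d(P)$, where $d(P)=1/(1+t+P)$.

Under uncoded forwarding, the quadratic form of the inverse covariance of $(S,Y_1)$, evaluated at $(\sqrt t,x)$, is

$$J(x)=t+x^2-d\,(t+\sqrt Px)^2 .$$

Direct calculation gives $J(-\sqrt{1+P})=1+dt(\sqrt{1+P}+\sqrt P)^2>1$. We can therefore fix $x$ with $x^2<1+P$ and $J(x)>1$. Choose $\delta>0$ and a disc $\mathcal B$ centered at $(\sqrt t,x)$ on which the form is at least $1+\delta$, for all powers near $P$.

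Let $R\to\infty$, $\mathcal I=[R,R+1]$ and $p=\Pr(V\in\mathcal I)=e^{-(1+o(1))R^2/2}$. Node 1 sends $xR$ if $V\in\mathcal I$ and sends $\sqrt{P'}V$ otherwise. The power constraint holds with equality for

$$P'=P-(x^2-P+o(1))\,pR^2 .$$

The fusion center outputs $R$ if $(S,Y_1)\in R\mathcal B$. Otherwise it uses the optimal linear estimator for uncoded forwarding with power $P'$. We bound the error by three terms.

1) Under uncoded forwarding with power $P'$, the linear error has conditional mean $d(P')V$ given $V$. Its contribution on $\{V\notin\mathcal I\}$ is thus at most $d(P')-d(P')^2pR^2$.

2) False alarms on $\{V\notin\mathcal I\}$ add at most $O(R^4)e^{-(1+\delta)R^2/2}=o(p)$.

3) Given $V\in\mathcal I$, the pair $(S,Y_1)$ lies in $R\mathcal B$ except with probability $O(e^{-cR^2})$, and the error has fourth moment $O(R^4)$. This event contributes $O(p)$.

Since $d(P')=d+d^2(x^2-P+o(1))pR^2$, the total is at most

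$$d-d^2\big(1+P-x^2+o(1)\big)pR^2 ,$$

which is below $d$ for large $R$. The last inequality of the theorem is Proposition 1. ∎

### B. Proof of Theorem 3

Put $N=n\varepsilon$ and $\lambda=n\varepsilon^2$. The claim is trivial if $\kappa$ exceeds a fixed positive constant. If $\lambda<1$, we repeat the code $\lceil1/\lambda\rceil$ times, which changes neither $D$ nor $\frac1n\mathbb E|X_k-A_kV_k|^2$. We may thus assume $1\le\lambda\le\log(1/\varepsilon)$. Then

$$N\ge1/\varepsilon,\qquad n\lambda=N^2,\qquad 1/\log N\le\lambda/\log N\le\kappa\le1 .$$

Clip the estimator to a large ball, and then set $f_k$ to zero where $|f_k|$ is large. This changes the distortion, and each $X_k$ in $L^2$, arbitrarily little. It therefore suffices to treat **bounded encoders with $D\le D_{\rm AF}+\varepsilon^2$**. Write $N_k=\mathbb E|X_k|^2$ and $g=\mathbb E[\theta|Y]$.

*Tools.* Suppose that $\Xi$ and $X$ have moments of all orders, and that $W$ is a Brownian motion independent of $(\Xi,X,\mathcal H)$, where $\mathcal H$ is a $\sigma$-field. For $Y(s)=sX+W(s)$, the I-MMSE formula [17] and the filtering equation [18] give

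$$\begin{aligned}\tfrac{d}{ds}I(X;Y(s)|\mathcal H)&=\tfrac12\mathbb E\operatorname{tr}\operatorname{Cov}(X|\mathcal H,Y(s)),\\ \tfrac d{ds}\mathbb E\big|\mathbb E[\Xi|\mathcal H,Y(s)]\big|^2&=\mathbb E\|\operatorname{Cov}(\Xi,X|\mathcal H,Y(s))\|^2 .\end{aligned}\tag{3}$$

We also use two elementary facts about a convex function $\varphi$ on $[0,b]$, for $0<x<b$.

- **(C1)** If $\varphi(0),\varphi(b)\le\beta$ and $\varphi(x)\ge-\beta$, then $\sup|\varphi|\le2\beta b/\min\{x,b-x\}$.
- **(C2)** $|\varphi'(x)|\le2\sup|\varphi|/\min\{x,b-x\}$.

*Interpolation.* By inserting independent Brownian bridges, construct standard Brownian motions $B_k$ on $[0,1]$ with $B_k(\rho_k)=\sqrt{\rho_k}\theta$ and $B_k(1)=V_k$. Let $\omega=(B_1,\dots,B_K)$. Let $Y_k(s)=sX_k+W_k(s)$, where the Brownian motions $W_k$ are independent of each other and of $\omega$, and $W_k(1)=Z_k$.

Fix $k$. Let $\mathcal F_{t,s}$ be generated by $B_k$ up to time $t$ and $Y_k(\cdot)$ up to time $s$. The conditional law of $V_k$ given $\mathcal F_{t,s}$ depends only on $(B_k(t),Y_k(s))$. Define

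$$\nu_t=\frac{V_k-B_k(t)}{1-t},\qquad u_{t,s}=\mathbb E[\nu_t|\mathcal F_{t,s}],\qquad \xi_{t,s}=\mathbb E[X_k|\mathcal F_{t,s}],$$

$$\Sigma=\operatorname{Cov}(X_k|\mathcal F_{t,s}),\quad \Gamma=\operatorname{Cov}(\nu_t,X_k|\mathcal F_{t,s}),\quad \Delta=\operatorname{Cov}(\nu_t|\mathcal F_{t,s})-\frac{I}{1-t}.$$

By the Brownian bridge property, $u_{t,s}$ is a martingale in $t$. We write $\nu^{(k)}$ and $u_k$ for $\nu_{\rho_k}$ and $u_{\rho_k,1}$ at node $k$.

Let $\Psi_k(t,s)$ be the relative entropy of the law of $(B_k(t),Y_k(s))$ from that of $(B_k(t),W_k(s))$. Thus

$$\Psi_k(t,s)=\tfrac12sN_k-I(X_k;Y_k(s)|B_k(t))=\Psi_k(0,s)+I(B_k(t);Y_k(s)).$$

Note that $B_k(t)$ is a Gaussian observation of $V_k$ with SNR $t/(1-t)$, and that

$$(1-t)^2\,\mathbb E|u_{t,s}|^2=n(1-t)-\mathbb E\operatorname{tr}\operatorname{Cov}(V_k|\mathcal F_{t,s}).$$

Applying (3) in each variable gives

$$\begin{gathered}2\partial_t\Psi_k=\mathbb E|u_{t,s}|^2,\qquad 2\partial_s\Psi_k=\mathbb E|\xi_{t,s}|^2,\\ \partial_t\mathbb E|u_{t,s}|^2=\mathbb E\|\Delta\|^2,\quad \partial_s\mathbb E|u_{t,s}|^2=\mathbb E\|\Gamma\|^2,\quad \partial_s\mathbb E|\xi_{t,s}|^2=\mathbb E\|\Sigma\|^2 .\end{gathered}\tag{4}$$

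In particular, $\Psi_k$ is convex in each variable. Also $\Psi_k(t,0)=0$ and $\Psi_k(1,s)=sN_k/2$.

Put $\psi_k=\Psi_k(0,1)$ and $\psi=\mathsf{KL}(P_Y\|\mu)\ge\sum_k\psi_k$. For an event $\mathcal E$ determined by $\omega$,

$$\Pr(\mathcal E)\,\mathsf{KL}(P_{Y|\mathcal E}\|\mu)+\Pr(\mathcal E^c)\,\mathsf{KL}(P_{Y|\mathcal E^c}\|\mu)=\mathsf{KL}(P_Y\|\mu)+I(1_{\mathcal E};Y),\tag{5}$$

and the last term lies in $[0,\log2]$. The same identity holds for $Y_k(s)/\sqrt s$.

**Lemma 1.** *We have $\psi=O(\lambda)$, $N_k=nP_k-O(\lambda)$ and $\mathbb E|u_k|^2=N_k+O(\lambda)$. Moreover,*

$$\Psi_k(t,1)=tN_k/2+O(\lambda)\quad(0\le t\le1),\qquad \mathbb E\Big|g-\sum_k\sqrt{\rho_k}\,u_k\Big|^2=O(\lambda).\tag{6}$$

*If $\sigma_i$ are the eigenvalues of $\mathbb E[X_kX_k^{\rm T}]$ and $0<L\le n$, then*

$$\sum_i\min\{\sigma_i,\sigma_i^2\}=O(\lambda),\qquad \mathbb E\big[|X_k|^2;\,|X_k|^2>L\big]=O(N^2/L).\tag{7}$$

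*Proof.* Convexity gives $\Psi_k(\rho_k,1)\le\rho_kN_k/2+(1-\rho_k)\psi_k$. The $Y_k$ are independent given $\theta$, so

$$\frac n2\sum_k\rho_kP_k-O(\lambda)\le\frac n2\log\frac1D\le I(\theta;Y)=\sum_k\Psi_k(\rho_k,1)-\psi\le\sum_k\frac{\rho_kN_k}2-\psi\min_k\rho_k .$$

This proves the estimates for $\psi$ and $N_k$, and shows that $\Psi_k(\rho_k,1)=\rho_kN_k/2+O(\lambda)$. Now (C1) gives the first part of (6), and (C2) gives the estimate for $\mathbb E|u_k|^2$.

The Gaussian vector $\sum_k\sqrt{\rho_k}\nu^{(k)}-\theta$ is uncorrelated with every $V_j$ and $Z_j$, so it is independent of $Y$. Since $u_k=\mathbb E[\nu^{(k)}|\theta,Y]$, the vector $U=\sum_k\sqrt{\rho_k}u_k$ satisfies $\mathbb E[U|Y]=g$. Given $\theta$, the $u_k$ are centered and independent. Hence

$$\mathbb E|U-g|^2=\sum_k\rho_k\mathbb E|u_k|^2-\mathbb E|g|^2\le n\sum_k\rho_kP_k+O(\lambda)-n(1-D)=O(\lambda).$$

The maximum-entropy bound gives $\psi_k\ge\frac12\sum_i(\sigma_i-\log(1+\sigma_i))$. Since $x-\log(1+x)\ge\frac14\min\{x,x^2\}$, the first part of (7) follows.

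Apply the same bound given $\mathcal E=\{|X_k|^2>L\}$, under which the mean eigenvalue is at least $L/n$. Jensen's inequality gives $\mathsf{KL}(P_{Y_k|\mathcal E}\|\mu)\ge\frac L{8n}\mathbb E[|X_k|^2\,|\,\mathcal E]$. The second part of (7) follows from (5) and $n\lambda=N^2$. ∎

**Lemma 2.** *Uniformly on $[0,1]^2$, $\Psi_k(t,s)=tsN_k/2+O(N^{3/4})$.*

*Proof.* Put $L=N^{4/3}$, $\eta=N^{-7/10}$ and $\mathcal E=\{|X_k|^2>L\}$. We first prove that

$$\Psi_k(0,1+\eta)=O(\lambda).\tag{8}$$

By (5), it suffices to bound the contributions of $\mathcal E$ and $\mathcal E^c$. That of $\mathcal E$ is $O(\lambda)$ at $s=1$. By (3) and (7), it grows by at most $\eta\cdot O(N^{2/3})=O(1)$ up to $s=1+\eta$.

Condition now on $\mathcal E^c$, which has probability at least $1/2$. Let $\pi$ and $\pi'$ be the laws of $X_k+Z_k$ and $(1+\beta)X_k+Z_k$, where $\beta=\sqrt{1+\eta}-1\le\eta$. Let $F=\log(d\pi/d\mu)$. Then

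$$\mathsf{KL}(\pi'\|\mu)=\mathsf{KL}(\pi'\|\pi)+\mathbb E_{\pi'}F\le\eta^2L/2+\mathbb E_{\pi'}F_+ .$$

We have $\eta^2L=N^{-1/15}$, $F(y)\le\sqrt L|y|$, and $\mathbb E_\pi F_+\le\mathsf{KL}(\pi\|\mu)+1=O(\lambda)$.

Given $X_k$, the likelihood ratio of the second channel to the first, at the output of the second, is $\exp(\beta\langle X_k,Z_k\rangle+\beta^2|X_k|^2/2)$. It exceeds $e^2$ with probability at most $\exp(-N^{1/15}/2)$. Splitting on this event and using Cauchy–Schwarz gives

$$\mathbb E_{\pi'}F_+\le e^2\,\mathbb E_\pi F_++\sqrt{L(n+2L)}\,e^{-N^{1/15}/4}=O(\lambda).$$

This proves (8).

Convexity in $t$ now gives $\Psi_k(t,1+\eta)\le t(1+\eta)N_k/2+O(\lambda)$. Apply (C1) to $s\mapsto\Psi_k(t,s)-tsN_k/2$ on $[0,1+\eta]$, using (6) at $s=1$. The resulting bound is $O(\lambda/\eta)=O(N^{3/4})$. ∎

**Lemma 3.** *There are a vector $c_k$ and a matrix $M_k$, both functions of $\omega$, such that for $0<L\le n$,*

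$$\begin{gathered}\mathbb E|u_k-c_k-M_kZ_k|^2=O(N^{3/4}),\qquad \mathbb E\|M_k\|^2\ge N_k-O(N^{3/4}),\\ \mathbb E\|M_k\|_4^4=O(N^{3/4}),\qquad \mathbb E(\|M_k\|^2-L)_+=O(N^2/L+N^{3/4}).\end{gathered}$$

*Proof.* Lemma 2, (C2) and (4) give

$$\mathbb E|u_{t,s}|^2=sN_k+O(N^{3/4})\quad\text{for }t\in[\tfrac14,\tfrac12],\ s\in[0,1],$$

$$\mathbb E|\xi_{t,s}|^2=tN_k+O(N^{3/4})\quad\text{for }s\in[\tfrac14,\tfrac12],\ t\in[0,1].$$

Put $m=\|\Sigma\|^2+\|\Delta\|^2$. By (4), the averages of $\mathbb E\|\Gamma\|^2$ and $\mathbb Em$ over $[\frac14,\frac12]^2$ are $N_k+O(N^{3/4})$ and $O(N^{3/4})$. Fix a point $(t,s)$ of this square at which

$$\mathbb E\|\Gamma\|^2-6\,\mathbb Em\ge N_k-O(N^{3/4}).\tag{9}$$

Let $\sigma=1-s\ge\frac12$ and $H=\Gamma(I+\sigma\Sigma)^{-1}$. Being a cross-covariance, $\Gamma$ factors as $Q^{1/2}R\,\Sigma^{1/2}$ with $Q=I/(1-t)+\Delta$ and $\|R\|_{\rm op}\le1$. For any function $0\le\varphi\le1$, it follows that

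$$\operatorname{tr}\big(\Gamma\varphi(\Sigma)\Gamma^{\rm T}\big)\le2\operatorname{tr}\big(\Sigma\varphi(\Sigma)\big)+\|\Delta\|\,\|\Sigma\| .$$

Use this with $\varphi(x)=(1+\sigma x)^{-2}$, and with $\varphi(x)=1-(1+\sigma x)^{-2}\le2x$. Also write $H=Q^{1/2}T$, where $T=R\,\Sigma^{1/2}(I+\sigma\Sigma)^{-1}$ satisfies $T^{\rm T}T\preceq I$ and $T^{\rm T}T\preceq\Sigma$. We obtain

$$\|\Gamma\|^2-5m\le\|H\|^2\le2\operatorname{tr}\Sigma+m,\qquad \|H\|_4^4\le(2\|\Sigma\|+\|\Delta\|)^2\le5m.\tag{10}$$

Given $\mathcal F_{t,s}$, the best affine estimate of $\nu_t$ from $Y_k(1)-Y_k(s)$ is

$$\hat u=u_{t,s}+H\big(Y_k(1)-Y_k(s)-\sigma\xi_{t,s}\big).$$

It is also the best affine estimate of $u_{t,1}$. Using $\operatorname{tr}(H\Gamma^{\rm T})\ge\|H\|^2$, (9) and (10), we get

$$\mathbb E|u_{t,1}-\hat u|^2=\mathbb E|u_{t,1}|^2-\mathbb E|u_{t,s}|^2-\sigma\,\mathbb E\operatorname{tr}(H\Gamma^{\rm T})\le-\sigma\,\mathbb Em+O(N^{3/4}).$$

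So both $\mathbb Em$ and the left side are $O(N^{3/4})$. The martingale property gives $\mathbb E|u_k-u_{t,1}|^2=\big|\mathbb E|u_k|^2-\mathbb E|u_{t,1}|^2\big|=O(N^{3/4})$. Hence $\mathbb E|u_k-\hat u|^2=O(N^{3/4})$.

Given $\omega$, the vector $u_k$ is a function of $Z_k=W_k(s)+Z'$, where $Z'\sim\mathcal N(0,\sigma I)$. The vector $\hat u$ is affine in $Z'$, with coefficients that depend on $(\omega,W_k(s))$.

Expand $u_k$ in Hermite polynomials of $Z_k$. In its component of degree $d$, the terms of degree $j$ in $Z'$ carry the fraction $\binom dj\sigma^j(1-\sigma)^{d-j}$ of the squared norm. For $d\ge2$, the terms with $j\ge2$ thus carry at least $\sigma^2\ge1/4$. These terms are orthogonal to $\hat u$, and orthogonal across different $d$. The part $c_k+\tilde MZ_k$ of degree at most one therefore satisfies

$$\mathbb E|u_k-c_k-\tilde MZ_k|^2\le4\,\mathbb E|u_k-\hat u|^2=O(N^{3/4}).$$

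Comparing the coefficients of $Z'$ in $\hat u$ and in $c_k+\tilde MZ_k$ gives $\mathbb E\|H-\tilde M\|^2=O(N^{3/4})$.

Set $M_k=\mathbb E[H|\omega]$. Then $\mathbb E\|H-M_k\|^2+\mathbb E\|M_k-\tilde M\|^2=O(N^{3/4})$. This proves the first assertion and, with (9) and (10), the second. The other two follow from Jensen's inequality, (10), (7) and $\operatorname{tr}\Sigma\le\mathbb E[|X_k|^2|\mathcal F_{t,s}]$. ∎

**Lemma 4.** *Let $X$ be bounded and independent of $Z\sim\mu$, in any dimension. Let $h$ be the density of $X+Z$ with respect to $\mu$. If $\mathsf{KL}(h\mu\|\mu)\le\ell$ and $\ell\ge1$, then $\mu\{h\ge e^{-C_0\ell}\}\ge3/4$ for an absolute constant $C_0$.*

*Proof.* The function $F(y)=\log h(y)=\log\mathbb Ee^{\langle X,y\rangle-|X|^2/2}$ is convex. Under $h\mu$, the event $\{F<-2\}$ has probability at most $e^{-2}$. The event $\{F>8\ell\}$ has probability at most $1/4$, because $F_+$ has mean at most $\ell+1$. Hence $\mu\{F\ge-2\}\ge e^{-8\ell}/2$.

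Let $b\ge6$, and suppose that the convex set $\mathcal S=\{F<-b\}$ has $\mu(\mathcal S)>1/4$. The convex set $\mathcal T=\{F<b\}$ has measure at least $1-e^{-b}$, and $\frac23\mathcal S+\frac13\mathcal T\subseteq\{F<-2\}$.

Let $\Phi$ be the normal distribution function. Ehrhard's inequality [12] states that $\Phi^{-1}\circ\mu$ is concave under Minkowski averages of convex sets. Therefore

$$4\sqrt\ell\ge\Phi^{-1}\big(1-\tfrac12e^{-8\ell}\big)\ge\tfrac23\Phi^{-1}\big(\tfrac14\big)+\tfrac13\Phi^{-1}(1-e^{-b}).$$

The right side grows like $\sqrt{2b}/3$, so $b<C_0\ell$. ∎

We now prove the theorem in three steps. Let $M=[\sqrt{\rho_1}M_1,\dots,\sqrt{\rho_K}M_K]$.

*Step 1: $Y$ nearly determines $M$.* By (6), Lemma 3 and $Z_k=Y_k-X_k$, there is a vector $v(\omega)$ with

$$\mathbb E|g-v(\omega)-M(\omega)Y|^2=O(N^{3/4}).$$

Let $\omega'$ be a conditionally independent copy of $\omega$ given $Y$. Put $J=M(\omega)-M(\omega')$ and $w=v(\omega)-v(\omega')$. Then $\mathbb E|JY+w|^2$ and $\mathbb E\|J\|_4^4$ are both $O(N^{3/4})$.

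The relative entropy of the law of $(\omega,\omega',Y)$ from $P_\omega\otimes P_\omega\otimes\mu$ is $\frac12\sum_kN_k+I(\omega;Y)=O(N)$. For fixed $J,w$ and $\tau>0$,

$$\int e^{-\tau|Jy+w|^2}\mu(dy)\le\det(I+2\tau J^{\rm T}J)^{-1/2}\le\exp\big(-\tau\|J\|^2+\tau^2\|J\|_4^4\big).$$

The variational formula for relative entropy therefore gives

$$\tau\,\mathbb E\|J\|^2\le\tau\,\mathbb E|JY+w|^2+\tau^2\,\mathbb E\|J\|_4^4+O(N).$$

Taking $\tau=N^{1/8}$ yields

$$\mathbb E\|M-\mathbb E[M|Y]\|^2=\tfrac12\mathbb E\|J\|^2=O(N^{7/8}).\tag{11}$$

*Step 2: $M$ is nearly constant.* Let $M''$ be an unconditionally independent copy of $M$. Put $r^2=N^{15/16}$ and $q=\Pr(\|M-M''\|\ge r)$. We show that $q=O(\kappa)$, and may assume $q>0$.

Let $\Upsilon$ be an independent matrix of standard Gaussian entries. Put $\beta=\langle\Upsilon,M\rangle$ and $\beta''=\langle\Upsilon,M''\rangle$. Then $\Pr(|\beta-\beta''|\ge r)\ge0.3q$. So, for a set of $\Upsilon$ of probability at least $0.15q$, the conditional probability of this event is at least $0.15q$.

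Fix such a $\Upsilon$ and put $\delta=q/30$. Let $b_0$ and $b_1$ be quantiles of $\beta$ at levels $\delta$ and $1-\delta$. Since $4\delta<0.15q$, we have $b_1-b_0\ge r$.

The events $\{\beta\le b_0\}$ and $\{\beta\ge b_1\}$ each have probability at least $\delta$. Let $h_0,h_1$ be the densities of $Y$ given these events, with respect to $\mu$. By (5), both laws have relative entropy $O(\lambda/\delta)$ from $\mu$. By Lemma 4, $\min\{h_0,h_1\}\ge e^{-C\lambda/q}$ on a set of $\mu$-measure at least $1/2$. Thus

$$\mathbb E(\beta-\mathbb E[\beta|Y])^2\ge\frac{\delta r^2}4\int\min\{h_0,h_1\}\,d\mu\ge\frac{\delta r^2}8e^{-C\lambda/q}.$$

Average over $\Upsilon$ and use (11) to obtain

$$q^2e^{-C\lambda/q}=O(N^{-1/16}),$$

where we may take $C\ge1$. If $q\ge32C\lambda/\log N$, the left side is at least $N^{-1/32}(\log N)^{-2}$, which is impossible for small $\varepsilon$. Hence $q=O(\kappa)$.

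With $L=N/\sqrt\kappa\le n$, Lemma 3 now gives

$$\mathbb E\|M-M''\|^2\le r^2+4Lq+4\,\mathbb E(\|M\|^2-L)_+=O(N\sqrt\kappa).$$

Consequently $\bar M=\mathbb EM_k$ satisfies $\|\bar M\|^2\ge N_k-O(N\sqrt\kappa)$.

*Step 3: the encoder is nearly linear.* We may assume that $\kappa$ is small enough that $\|\bar M\|^2\ge cN$. Since $\mathbb E[\nu^{(k)}|V_k]=V_k$, we have

$$\mathbb E[u_kY_k^{\rm T}]=\mathbb E[\nu^{(k)}X_k^{\rm T}]=A_k^{\rm T}.$$

Therefore

$$\|A_k\|\,\|\bar M\|\ge\mathbb E\langle u_k,\bar MZ_k\rangle+\mathbb E\langle u_k,\bar MX_k\rangle .$$

By Lemma 3, the first term is $\|\bar M\|^2+O(N^{3/8}\|\bar M\|)$. By (7), $\|\mathbb E[X_kX_k^{\rm T}]\|=O(\lambda)$, so $\mathbb E|\bar MX_k|^2\le\|\bar M\|_4^2\,O(\lambda)=O(N^{3/4})$. The second term is thus $O(N^{7/8})$. It follows that $\|A_k\|\ge\|\bar M\|-O(N^{3/8})$, and

$$\mathbb E|X_k-A_kV_k|^2=N_k-\|A_k\|^2=O(N\sqrt\kappa).\tag{12}$$

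This proves Theorem 3. ∎

### C. Proof of Proposition 2

For $\kappa>1$ the claim follows from Proposition 4. Otherwise we make the reductions of Appendix B, so that Lemma 1 and (12) apply. Put $r=\kappa^{-1/4}\le(\log(1/\varepsilon))^{1/4}$.

*An entropy bound.* Write $Y^{k-1}=(Y_1,\dots,Y_{k-1})$. Conditional independence gives

$$I(\theta;Y)=\sum_k\big[I(\theta;Y_k)-I(Y_k;Y^{k-1})\big].$$

The vector $\theta-\sqrt{\rho_k}V_k$ is independent of $(V_k,Y_k)$. The conditional entropy power inequality thus gives

$$I(\theta;Y_k)\le-\frac n2\log\big(1-\rho_k+\rho_ke^{-2I(V_k;Y_k)/n}\big).$$

Substituting $I(V_k;Y_k)\le nP_k/2-\psi_k$ and using $\psi_k=O(\lambda)$, we find

$$I(\theta;Y_k)\le\rho_k(nP_k/2-\psi_k)-\tfrac n4\rho_k(1-\rho_k)P_k^2+O(\varepsilon\lambda).$$

We now expand (2) and use $\frac n2\log\frac1D\le I(\theta;Y)$. This gives

$$\frac n2\log\frac{D_{\rm AF}}D\le\frac n4\Big[\sum_k\rho_k(1-\rho_k)P_k^2+\Big(\sum_k\rho_kP_k\Big)^2\Big]-\Omega+O(\varepsilon\lambda),\tag{13}$$

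where $\Omega=\sum_k[\rho_k\psi_k+I(Y_k;Y^{k-1})]$. It remains to bound $\Omega$ from below.

*Truncation.* Obtain $\tilde A_k$ from $A_k$ by setting to zero the singular values whose square exceeds $r\varepsilon$. Put $\Lambda_k=\tilde A_k^{\rm T}\tilde A_k=\tilde A_k^{\rm T}A_k$. Since $A_kA_k^{\rm T}\preceq\mathbb E[X_kX_k^{\rm T}]$, (7) shows that the removed squares sum to $O(\lambda/(r\varepsilon))$. Together with (12), this gives

$$\operatorname{tr}\Lambda_k\ge nP_k-O(N/r).\tag{14}$$

*The terms $\psi_k$.* Let $T=\tilde A_k\tilde A_k^{\rm T}$. Since $\|T\|_{\rm op}\le r\varepsilon$,

$$\mathbb E|\xi_{0,s}|^2\ge2\,\mathbb E\langle X_k,TY_k(s)\rangle-\mathbb E|TY_k(s)|^2\ge s\|\Lambda_k\|^2-O(r^2\varepsilon\lambda).$$

Integrating with (4) gives $\psi_k\ge\frac14\|\Lambda_k\|^2-O(\lambda/r)$.

*The terms $I(Y_k;Y^{k-1})$.* Let $\xi'_s=\mathbb E[X_k|Y^{k-1},Y_k(s)]$. By (3),

$$I(Y_k;Y^{k-1})=\frac12\int_0^1\mathbb E|\xi'_s-\xi_{0,s}|^2ds .$$

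Put $T_j=\sqrt{\rho_j\rho_k}\,\tilde A_k\tilde A_j^{\rm T}$ and $\phi=\sum_{j<k}T_jX_j$. Then $\|T_j\|^2=\rho_j\rho_k\langle\Lambda_j,\Lambda_k\rangle$ and $\mathbb E|\phi|^2=O(r^2\varepsilon\lambda)$. Using $|x|^2\ge2\langle x,y\rangle-|y|^2$ with $y=\sum_{j<k}T_jY_j$, we get

$$\mathbb E|\xi'_s-\xi_{0,s}|^2\ge2\,\mathbb E\langle X_k,\phi\rangle-2\,\mathbb E\langle\xi_{0,s},\phi\rangle-\sum_{j<k}\|T_j\|^2-\mathbb E|\phi|^2 .$$

Since $\int_0^1\mathbb E|\xi_{0,s}|^2ds=2\psi_k=O(\lambda)$, the second term integrates to $O(r\sqrt\varepsilon\,\lambda)$.

For the first term, let $R_k=X_k-A_kV_k$. This is a function of $V_k$ uncorrelated with $V_k$, so it is uncorrelated with every $V_j$. Hence

$$\mathbb E\langle X_k,T_jX_j\rangle=\|T_j\|^2+\mathbb E\langle R_k,T_jR_j\rangle .$$

By (12), the last term is $O(r\varepsilon N\sqrt\kappa)=O(\lambda/r)$. We conclude that

$$I(Y_k;Y^{k-1})\ge\tfrac12\sum_{j<k}\rho_j\rho_k\langle\Lambda_j,\Lambda_k\rangle-O(\lambda/r).$$

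*Conclusion.* Adding the two bounds gives

$$\Omega\ge\frac14\Big[\sum_k\rho_k(1-\rho_k)\|\Lambda_k\|^2+\Big\|\sum_k\rho_k\Lambda_k\Big\|^2\Big]-O(\lambda/r).$$

By $\|\Lambda\|^2\ge(\operatorname{tr}\Lambda)^2/n$ and (14), the right side of (13) is at most $O(\lambda/r)$. Hence $D_{\rm AF}-D\le D_{\rm AF}\log(D_{\rm AF}/D)\le C\kappa^{1/4}\varepsilon^2$. ∎

### D. Proof of Proposition 3

Order the nodes so that $\rho_1\le\dots\le\rho_K$. Put $q_k=\rho_kp_k\sum_{j<k}\rho_jp_j$, so that $G=\sum_k\rho_kq_k$. Let

$$\lambda=n\varepsilon^2,\qquad m=\lceil\log(1/\varepsilon)\rceil,\qquad\delta=C_1\kappa^{-1/2}+1/m,$$

where $C_1\ge1$ is a large constant. We show that $D_{\rm AF}-D_n\ge(1-4\delta-o(1))G\varepsilon^2$. This is trivial if $\delta\ge1/4$, so assume $\delta<1/4$. Then $\lambda\ge\log(1/\varepsilon)$.

*Encoding.* Reserve for node $k$ a total of

$$L_k=\Big\lfloor\frac{(1-4\delta)q_k\lambda}{2\log m}\Big\rfloor$$

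groups of $m$ coordinates, with all groups disjoint. Node $k$ records the position of its largest observation in each of its groups. This gives an index $w_k$ with $m^{L_k}$ possible values. Node 1 has only one possible index.

There remain $n'=n(1-O(\varepsilon))$ coordinates. For each $k$ and $w$, draw an independent uniform pattern $S_k(w)\in\{\pm1\}^{n'}$. On the remaining coordinates, node $k$ sends $\sqrt{nP_k/n'}\,V_k$ multiplied entrywise by $S_k(w_k)$. It sends zero elsewhere. The power constraint holds for every choice of patterns.

*Decoding.* The fusion center decodes $w_2,\dots,w_K$ in order. For a union bound, we analyze stage $k$ with the true earlier indices supplied.

Let $T_i$ be the conditional mean of $\theta_i$ given the unscrambled outputs of nodes $1,\dots,k-1$, scaled to unit variance. Let $U_i(w)$ be $S_{k,i}(w)Y_{k,i}$, also scaled to unit variance. The pairs $(T_i,U_i(w_k))$ are i.i.d. Gaussian and independent of the patterns and indices. Their correlation $r>0$ satisfies $n'r^2=q_k\lambda(1+O(\varepsilon))$. The decoder selects an index with

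$$\sum_iT_iU_i(w)\ge(1-\delta)rn',$$

or an arbitrary index if there is none. For $|x|\le r$,

$$\mathbb Ee^{xT_iU_i(w_k)}=\big((1-xr)^2-x^2\big)^{-1/2}=\exp\big(xr+\tfrac12x^2(1+O(r^2))\big).$$

For a wrong index, the summands carry independent uniform signs, and their moment generating function is $\exp(\frac12x^2(1+O(r^2)))$. Chernoff bounds with $x=-\delta r$ and $x=(1-\delta)r$ bound the error probability of stage $k$ by

$$e^{-(1-O(\varepsilon))\delta^2q_k\lambda/2}+m^{L_k}e^{-(1-O(\varepsilon))(1-\delta)^2q_k\lambda/2}\le2e^{-c\delta^2\lambda}.$$

Here we used $\delta\ge1/m\gg\varepsilon$. Since $\delta^2\lambda\ge C_1^2\log(1/\varepsilon)$, the total error probability is $O(\varepsilon^6)$ for large $C_1$.

*Distortion.* On the $n'$ forwarded coordinates, the fusion center unscrambles and uses the optimal linear estimator. With the true indices, (2) shows that this reduces the total squared error by $n(1-D_{\rm AF})-O(\varepsilon\lambda)$.

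Let $b_m$ be the expected maximum of $m$ independent standard Gaussian variables, so that $b_m^2=(2+o(1))\log m$. In each group of node $k$, the estimate is $\sqrt{\rho_k}\,b_m$ at the reported position and zero elsewhere. With the true indices, this reduces the error by a further

$$\sum_k\rho_kL_kb_m^2=(1-4\delta+o(1))G\lambda .$$

Whatever indices are decoded, $\mathbb E|\theta-\hat\theta|^4=O(n^2)$. By Cauchy–Schwarz, decoding errors cost $O(n\varepsilon^3)=o(\lambda)$. Some fixed choice of patterns is at least as good as the average, and dividing by $n$ completes the proof. ∎

### E. Proof of Proposition 4

Let $C_k=\frac12\log(1+P_k)$. By separation [2] and the Gaussian CEO region [3], [4], there are $r_k\ge0$ such that, for every $\mathcal S\subseteq\{1,\dots,K\}$,

$$\frac12\log\frac1{D_\infty}\le\sum_{k\in\mathcal S}(C_k-r_k)+\frac12\log\Big(1+\sum_{k\notin\mathcal S}\gamma_{{\rm ob}k}(1-e^{-2r_k})\Big).$$

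Put $r_k^0=\frac12\log(1+(1-\rho_k)P_k)$ and $d_k=r_k-r_k^0$. Then $\gamma_{{\rm ob}k}(1-e^{-2r_k^0})=a_k$ and $C_k-r_k^0=\frac12\log(1+a_k)$. The right side above is concave in $(r_k)$, so its tangent at $(r_k^0)$ gives

$$\frac12\log\frac{D_{\rm AF}}{D_\infty}\le\frac12\sum_{\substack{j<k\\ \{j,k\}\cap\mathcal S\ne\emptyset}}a_ja_k-\sum_{k\in\mathcal S}d_k+\sum_{k\notin\mathcal S}\gamma_{{\rm ob}k}d_k+O\Big(\varepsilon^3+\varepsilon\sum_k|d_k|\Big).$$

The left side is nonnegative. Taking $\mathcal S=\{k:d_k>0\}$ therefore shows that $\sum_k|d_k|=O(\varepsilon^2)$.

Now take $\mathcal S=\{k:\rho_k>x\}$ and average over $x$ uniform on $[0,1]$. The terms in $d_k$ cancel, because $(1-\rho_k)\gamma_{{\rm ob}k}=\rho_k$. The pair $\{j,k\}$ meets $\mathcal S$ with probability $\max\{\rho_j,\rho_k\}$. Hence

$$D_{\rm AF}-D_\infty\le\log\frac{D_{\rm AF}}{D_\infty}\le G\varepsilon^2+O(\varepsilon^3).\qquad\blacksquare$$
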